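\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\NOR}{\mathsf{NOR}}
\newcommand{\PURIFY}{\mathsf{PURIFY}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of PPAD-Completeness for First-Price Auctions\\
under Trilateral Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Peng (STOC 2023) proved that it is PPAD-complete to compute a Bayesian Nash equilibrium, to inverse-polynomial accuracy, in a first-price auction with independent continuous values, finitely many bids, and a trilateral tie-breaking rule given in the input. We give a short proof of their theorem. The reduction has one bidder for each node of a Pure-Circuit instance and one extra bidder, and its analysis comes down to a payoff table with three rows. The hard auctions use the bids $\{0,1/3,2/3\}$, and all bidders but one have the same value distribution.
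\end{abstract}

\section{Introduction}

In a first-price auction an item goes to a highest bidder, at the price she offered. A lower bid leaves her a larger margin but wins less often, so the right bid depends on what she expects the others to do. A Bayesian Nash equilibrium is a profile of bidding strategies that are all optimal against each other, and it has been the standard prediction for this auction since Vickrey \cite{Vic61}.

We consider the problem of computing such an equilibrium under an \emph{independent common prior}. There are $N$ bidders, their private values are drawn independently from publicly known continuous distributions on $[0,1]$, and their bids come from a finite set. Ties then occur with positive probability, and the rule for breaking them matters. A rule is \emph{trilateral} if it prescribes arbitrary winning probabilities for each tie of two or three bidders and is uniform on larger ties.

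Chen and Peng \cite{CP23} showed that the problem is PPAD-complete when a trilateral rule is part of the input. Their proof stores a real number in the value at which a bidder switches bids, and follows this switching point through two successive linear approximations. We show that, after a change in the construction, switching points need not be analyzed at all.

\subsection{Our results}

We give a new proof of the main theorem of \cite{CP23}, with some further restrictions on the hard instances.

\begin{theorem}[Computational hardness]\label{thm:main}
Finding an $\eps$-approximate Bayesian Nash equilibrium of an $N$-bidder first-price auction with an independent common prior and a trilateral tie-breaking rule is PPAD-complete for $\eps=1/\poly(N)$. It is PPAD-hard for $\eps=N^{-7}$, even when
\begin{enumerate}
\item the bid space is $\{0,1/3,2/3\}$;
\item each value density is piecewise constant with at most two nonzero pieces; and
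\item the value distributions depend only on $N$, and all but one of them are identical.
\end{enumerate}
\end{theorem}

As in \cite{CP23}, strategies are monotone and do not overbid. Membership in PPAD uses the usual input convention that the distribution functions are polynomially computable and polynomially continuous (Section~\ref{sec:pre}). For comparison, the hard instances of \cite{CP23} have three bids that shrink with $N$, and densities with four pieces that depend on the circuit being simulated. In ours the circuit appears only in the tie-breaking rule.

We use two published results, neither of which concerns auctions: the PPAD-hardness of Pure-Circuit \cite{DFHM22}, and the PPAD membership of approximate Brouwer fixed points \cite{EY10}. The first takes the place of the generalized circuit problem from which \cite{CP23} starts.

\subsection{Related work}

\paragraph{First-price auction}
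Athey \cite{Ath01} proved that monotone equilibria exist. Filos-Ratsikas, Giannakopoulos, Hollender, Lazos and Po\c{c}as \cite{FGHLP23} proved that approximating one is PPAD-complete under uniform tie-breaking when priors are \emph{subjective}, so that bidders may disagree about each other's distributions. The work closest to ours is \cite{CP23}, which contains the only earlier proof of the trilateral hardness result that we know of. It also gives a PTAS for uniform tie-breaking, a separate result that we do not revisit.

For discrete values and uniform tie-breaking, hardness is known under subjective priors \cite{FGHK24} and correlated priors \cite{FGHK25,CCCPS26}. The reduction of \cite{CCCPS26} resembles ours in one respect: low-value bidders drop out at bid $0$, and the remaining ones essentially choose between two positive bids. There, however, the circuit is encoded in the correlations of the prior. For i.i.d.\ values and uniform tie-breaking, \cite{FGHK26} gives efficient algorithms when values are continuous, and shows that deciding the existence of an approximate pure equilibrium is NP-hard when they are discrete. To our knowledge the case of general independent continuous values, uniform tie-breaking and inverse-polynomial $\eps$ is open, and our proof does not address it.

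\paragraph{Equilibrium computation}
Papadimitriou \cite{Pap94} defined PPAD, and \cite{DGP09,CDT09} showed that it captures Nash equilibria of normal-form games. Many later reductions begin with generalized circuits \cite{CDT09,Rub18}, whose gates perform approximate arithmetic. The Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM22} asks less of its gates, which can be simulated by threshold tests. The gate simulation in Section~\ref{sec:reduce} follows their reductions to polymatrix and threshold games.

\subsection{Technical overview}

We keep two ideas of Chen and Peng. First, each \emph{standard} bidder has a high value only with a small probability $\delta$, so that to first order she meets her competitors one at a time. Second, there is an extra \emph{pivot} bidder. When $i$ and $j$ tie with the pivot, their shares need not sum to one, because the pivot takes the rest. This lets us set the influence of $j$ on $i$ independently of the influence of $i$ on $j$.

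\paragraph{Placing the pivot at the middle bid}
The pivot of \cite{CP23} bids either $0$ or the top bid, each with probability $1/2$. Ours has a value strictly between the two positive bids $1/3$ and $2/3$. She may not bid $2/3$ and gains almost nothing from bidding $0$, so she bids $1/3$ however the others play.

Now consider a standard bidder $i$ with value $1$. She can bid $1/3$, for a margin of $2/3$ and about half of the item, or bid $2/3$, for a margin of $1/3$ and nearly all of it. These options are almost equally good. Her choice is therefore decided by the rare event that another standard bidder $j$ has a high value. If $j$ then bids $1/3$, which she does with some probability $x_j$, the payoff of the first option is governed by the share of $i$ in a three-way tie, and we are free to choose that share. In this way the advantage of the bid $1/3$ becomes, up to scaling and a small error, any prescribed affine function of $(x_j)_{j\ne i}$.

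\paragraph{Using only signs}
To simulate a Pure-Circuit gate it suffices that $x_i$ be near $1$ when this advantage is clearly positive and near $0$ when it is clearly negative. That is immediate from Markov's inequality. Consequently several parts of the original proof disappear: the formula for the switching point and its linearization, the densities fitted around each switching point, the second tie-breaking matrix, the auxiliary bidders for negation, and the conversion of approximate equilibria into well-supported ones.

\section{Preliminary}\label{sec:pre}

\paragraph{Notation.}
We let $[n]=\{1,\dots,n\}$, and $a=b\pm c$ means $|a-b|\le c$. The subscript $-i$ removes the $i$-th entry of a tuple.

\subsection{Model}

An auction has bidders $[N]$ and a bid space $\mB=\{b_0,\dots,b_m\}$ with $0=b_0<\dots<b_m\le1$. The values $v_i\sim\D_i$ are independent, and each $\D_i$ is a continuous distribution on $[0,1]$ with distribution function $F_i$.

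\paragraph{Allocation and tie-breaking rule.}
A tie-breaking rule assigns to each nonempty $W\subseteq[N]$ a probability distribution $\Gamma(W)$ supported on $W$. If $W$ is the set of highest bidders in $\beta\in\mB^N$, then bidder $i$ wins with probability $\Gamma_i(\beta):=\Gamma_i(W)$, her \emph{share}. The winner pays her bid.

\begin{definition}[Trilateral tie-breaking \cite{CP23}]
A rule $\Gamma$ is \emph{trilateral} if $\Gamma(W)$ is uniform whenever $|W|\ge4$. It is described by listing $\Gamma(W)$ for all $W$ of size two or three.
\end{definition}

\paragraph{Equilibrium and strategy.}
A strategy is a nondecreasing map $s_i:[0,1]\to\mB$ that does not overbid, i.e., $s_i(v)\le v$ for all $v$. It is represented by the $m$ thresholds at which the bid increases. For a profile $s$, define the winning probability, utility and \emph{regret} of bidder $i$ with value $v$ and bid $b$ by
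\begin{gather*}
\Gamma_i(b,s_{-i})=\E_{v_{-i}}\big[\Gamma_i(b,s_{-i}(v_{-i}))\big],\qquad
u_i(v;b)=(v-b)\,\Gamma_i(b,s_{-i}),\\
r_i(v;b)=\max_{b'\in\mB}u_i(v;b')-u_i(v;b).
\end{gather*}

\begin{definition}[$\eps$-approximate Bayesian Nash equilibrium]
A profile $s$ is an \emph{$\eps$-approximate BNE} if $\E_{v_i\sim\D_i}[r_i(v_i;s_i(v_i))]\le\eps$ for every bidder $i$.
\end{definition}

Regret is nonnegative, so by Markov's inequality every $\eps$-approximate BNE satisfies
\begin{equation}\label{eq:markov}
\Pr_{v_i\sim\D_i}\big[r_i(v_i;s_i(v_i))\ge\eta\big]\le\eps/\eta
\qquad\text{for all $i$ and all $\eta>0$.}
\end{equation}

\paragraph{Input representation.}
Numbers in the input are rational and written in binary. Call a family of functions $f$, indexed by instances, \emph{efficient} if it is polynomially computable and polynomially continuous. This means that, given the instance, one can compute in polynomial time (a) the rational value $f(t)$ at any given rational point $t$, and (b) from any given rational $\zeta>0$, a rational $\rho>0$ such that $\|t-t'\|_\infty\le\rho$ implies $\|f(t)-f(t')\|_\infty\le\zeta$. We assume that the $F_i$ are efficient. This holds, for example, for explicitly listed piecewise-constant or piecewise-polynomial densities.

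\begin{lemma}[Membership]\label{lem:member}
Given an auction with a trilateral rule and a rational $\eps\in(0,1]$, the problem of finding an $\eps$-approximate BNE is in PPAD.
\end{lemma}

Chen and Peng point to the method of \cite{FGHLP23} for this fact and omit the proof. We include one in Appendix~\ref{app:member}.

\section{PPAD-hardness}\label{sec:ppad}

We now prove the hardness part of Theorem~\ref{thm:main}. Section~\ref{sec:construction} builds an auction from a list of affine functions, Section~\ref{sec:basic} shows that its equilibria follow the signs of these functions, and Section~\ref{sec:reduce} chooses the functions.

\subsection{Construction of the auction}\label{sec:construction}

Let $n\ge1000$, and suppose we are given affine functions
\[
g_i(x)=c_i+\sum_{j\in[n]\setminus\{i\}}M_{ij}\,x_j\qquad(i\in[n])
\]
with rational coefficients $c_i,M_{ij}\in[-1,1]$. Put $\delta=n^{-3}$ and $\eps=n^{-7}$. The auction has standard bidders $1,\dots,n$ and a pivot $n+1$.

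\paragraph{Bidding space.} We take $\mB=\{0,1/3,2/3\}$.

\paragraph{Valuation distribution.}
The pivot's value is uniform on $[1/2,3/5]$. The value of a standard bidder is uniform on $[1-\eps,1]$ with probability $\delta$, and uniform on $[0,1/4]$ otherwise. A bidder is \emph{active} if her value lies in one of the first two intervals; thus the pivot is always active. Since nobody overbids, inactive bidders bid $0$ and the pivot bids at most $1/3$.

\paragraph{Tie-breaking rule.}
For distinct $i,j\in[n]$, set
\[
\Gamma_i(\{i,n+1\})=\frac12+\frac{\delta}{1-\delta}\cdot\frac{n-1+c_i}{4}
\qquad\text{and}\qquad
\Gamma_i(\{i,j,n+1\})=\frac{1+M_{ij}}{4}.
\]
In both kinds of tie the pivot receives what is left. This is possible because the first share lies in $[0,1]$ and the second in $[0,1/2]$. All other ties are broken uniformly.

\subsection{Basic properties}\label{sec:basic}

Fix an $\eps$-approximate BNE $s$, and define $x\in[0,1]^n$ by
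\[
x_i=\Pr\big[s_i(v_i)\ne 2/3\ \big|\ i\text{ is active}\big].
\]
We first dispose of the bid $0$.

\begin{lemma}[Zero bids]\label{lem:zero}
For every active bidder, standard or pivot, the bid $0$ has regret at least $1/10$. Hence, for each bidder, the probability that she is active and bids $0$ is at most $10\eps$.
\end{lemma}

\begin{proof}
The bid $0$ wins only in a tie of all the bidders, so its utility is at most $1/(n+1)<0.001$. Consider instead her highest permitted bid, which is $1/3$ for the pivot and $2/3$ for a standard bidder. It leaves a margin of at least $1/6$. It wins outright when no other standard bidder is active, which has probability at least $1-n\delta\ge0.99$. So the regret of $0$ is at least $0.99/6-0.001>1/10$. The second claim follows from \eqref{eq:markov}.
\end{proof}

The main step compares the two positive bids.

\begin{lemma}[Utility difference]\label{lem:diff}
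Let $\lambda=\delta(1-\delta)^{n-2}$. For every $i\in[n]$ and $v\in[1-\eps,1]$,
\[
6\,\big(u_i(v;1/3)-u_i(v;2/3)\big)=\lambda\, g_i(x)\pm 3\delta/n .
\]
\end{lemma}

\begin{proof}
Let $\beta_{-i}=s_{-i}(v_{-i})$ be the random bids of the other $n$ bidders, and let
\[
Z=4\,\Gamma_i(1/3,\beta_{-i})-2\,\Gamma_i(2/3,\beta_{-i})\in[-2,4].
\]
The left-hand side of the lemma equals $\E[Z]$ when $v=1$, and $\E[Z]\pm6\eps$ when $v\in[1-\eps,1]$.

Modify $\beta_{-i}$ by raising to $1/3$ the bid of every active bidder who bids $0$. By Lemma~\ref{lem:zero} this changes $\beta_{-i}$ with probability at most $10n\eps$, and so it changes $\E[Z]$ by at most $60n\eps$. Now the pivot always bids $1/3$, and the standard bidders $j\ne i$ independently bid $0$, $1/3$, $2/3$ with probabilities $1-\delta$, $\delta x_j$, $\delta(1-x_j)$. The outcomes in which at most one of them makes a positive bid are as follows.
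\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c|c}
positive standard bids & probability & $\Gamma_i(1/3,\beta_{-i})$ & $\Gamma_i(2/3,\beta_{-i})$ & $Z$\\ \hline
none & $(1-\delta)^{n-1}$ & $\Gamma_i(\{i,n+1\})$ & $1$ & $\frac{\delta}{1-\delta}(n-1+c_i)$\\
only $j$, at $1/3$ & $\lambda x_j$ & $(1+M_{ij})/4$ & $1$ & $M_{ij}-1$\\
only $j$, at $2/3$ & $\lambda(1-x_j)$ & $0$ & $1/2$ & $-1$
\end{tabular}
\end{center}
Their total contribution to $\E[Z]$ is exactly
\[
\lambda(n-1+c_i)+\lambda\sum_{j\in[n]\setminus\{i\}}(M_{ij}x_j-1)=\lambda\, g_i(x).
\]
The remaining outcomes have probability at most $n^2\delta^2/2$, so they contribute at most $2n^2\delta^2=2\delta/n$ in absolute value. The errors add up to at most $6\eps+60n\eps+2\delta/n\le3\delta/n$.
\end{proof}

\begin{lemma}[Following the sign]\label{lem:sign}
If $g_i(x)\ge1/6$ then $x_i\ge5/6$. If $g_i(x)\le-1/6$ then $x_i\le1/6$.
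\end{lemma}

\begin{proof}
We have $\lambda\ge0.99\delta$ and $3\delta/n\le0.003\delta$. So if $|g_i(x)|\ge1/6$, Lemma~\ref{lem:diff} shows that for all $v\in[1-\eps,1]$ the difference $u_i(v;1/3)-u_i(v;2/3)$ has the sign of $g_i(x)$ and absolute value at least $(0.165-0.003)\delta/6>\delta/40$.

If $g_i(x)\ge1/6$, the bid $2/3$ therefore has regret at least $\delta/40$ whenever $i$ is active. By \eqref{eq:markov}, $\delta(1-x_i)\le40\eps/\delta$. If $g_i(x)\le-1/6$, the same regret bound holds for the bid $1/3$, and by Lemma~\ref{lem:zero} also for the bid $0$. By \eqref{eq:markov}, $\delta x_i\le40\eps/\delta$. Both claims follow, since $40\eps/\delta^2=40/n<1/6$.
\end{proof}

\subsection{Reduction from Pure-Circuit}\label{sec:reduce}

\begin{definition}[Pure-Circuit \cite{DFHM22}]
An instance consists of nodes $[n]$ and gates of types $\NOR$ and $\PURIFY$. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution is an assignment $y\in\{0,1,\bot\}^n$ that satisfies all gates, in the following sense.
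\begin{itemize}
\item $\NOR$, with inputs $j,k$ and output $i$: if $y_j=y_k=0$ then $y_i=1$, and if $y_j=1$ or $y_k=1$ then $y_i=0$.
\item $\PURIFY$, with input $j$ and outputs $i,i'$: at least one of $y_i,y_{i'}$ is in $\{0,1\}$, and if $y_j\in\{0,1\}$ then $y_i=y_{i'}=y_j$.
\end{itemize}
\end{definition}

\begin{theorem}[{\cite[Theorem 2.1]{DFHM22}}]\label{thm:pure}
Finding a solution of a Pure-Circuit instance is PPAD-complete.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership is Lemma~\ref{lem:member}. For hardness, take a Pure-Circuit instance with $n$ nodes. By taking disjoint copies we may assume $n\ge1000$. Give each node a function according to the gate of which it is an output:
\begin{align*}
\NOR:&\qquad g_i(x)=\tfrac12-x_j-x_k,\\
\PURIFY:&\qquad g_i(x)=x_j-\tfrac13\quad\text{and}\quad g_{i'}(x)=x_j-\tfrac23 .
\end{align*}
Build the auction of Section~\ref{sec:construction}. This takes polynomial time, and the auction has the three properties listed in the theorem. It has $N=n+1$ bidders, so an $N^{-7}$-approximate BNE is also $n^{-7}$-approximate. Given one, compute $x$ from its thresholds and set
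\[
y_i=0\ \text{ if } x_i\le1/6,\qquad y_i=1\ \text{ if } x_i\ge5/6,\qquad y_i=\bot\ \text{ otherwise.}
\]
By Lemma~\ref{lem:sign}, $g_i(x)\ge1/6$ forces $y_i=1$, and $g_i(x)\le-1/6$ forces $y_i=0$.

Consider a $\NOR$ gate. If $y_j=y_k=0$, then $g_i(x)\ge1/6$ and $y_i=1$. If $y_j=1$ or $y_k=1$, then $g_i(x)\le-1/3$ and $y_i=0$.

Consider a $\PURIFY$ gate. If $y_j=0$, then $g_i(x),g_{i'}(x)\le-1/6$ and both outputs are $0$. If $y_j=1$, then $g_i(x),g_{i'}(x)\ge1/6$ and both outputs are $1$. In all cases, either $x_j\ge1/2$, which gives $g_i(x)\ge1/6$ and $y_i=1$, or $x_j\le1/2$, which gives $g_{i'}(x)\le-1/6$ and $y_{i'}=0$.

Thus $y$ is a solution, and Theorem~\ref{thm:pure} completes the proof.
\end{proof}

\begin{remark}[Larger ties]
Chen and Peng note that hardness does not require ties of four or more bidders to be uniform. The same is true here, for any rule on such ties whose shares can be computed in polynomial time. We used their uniformity only in the first sentence of the proof of Lemma~\ref{lem:zero}. In general, choose as the pivot a bidder whose share in the tie of all bidders is at most $1/(n+1)$. The proof of the lemma applies to her unchanged. A standard bidder who bids $0$ can win only if the pivot also bids $0$. Her utility is thus at most $10\eps<0.001$, and the proof applies to her as well.
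\end{remark}

\appendix
\section{Missing proof from Section~\ref{sec:pre}}\label{app:member}

As in \cite{Ath01,FGHLP23}, we look for a fixed point in the space of thresholds. Winning probabilities and best responses are computed as in \cite[Section 3]{FGHLP23}. We perturb the winning probabilities slightly so that the best response becomes continuous, and then apply the following result.

\begin{theorem}[\cite{EY10}]\label{thm:brouwer}
For any efficient family of maps $\Phi:[0,1]^d\to[0,1]^d$, with $d$ polynomial in the size of the instance, the following problem is in PPAD: given an instance and a rational $\rho>0$, find a rational $t$ with $\|\Phi(t)-t\|_\infty\le\rho$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:member}]
For $t\in[0,1]^{N\times m}$ let $s^t_i(v)=b_k$, where $k$ is the number of $\ell\in[m]$ with $t_{i,\ell}<v$. This map is nondecreasing, although it may overbid. Let $H_{i,k}(t)=\Gamma_i(b_k,s^t_{-i})$.

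\medskip\noindent\textbf{Winning probabilities.}
We have $H_{i,k}\le H_{i,k+1}$, since the probability that all other bids are at most $b_k$ lies between the two.

To compute $H_{i,k}(t)$, let $p_j$ and $q_j$ be the probabilities that $j$ bids exactly $b_k$ and less than $b_k$. These are read off from $F_j$ at the sorted thresholds of $j$. Then
\[
H_{i,k}(t)=\sum_{S\subseteq[N]\setminus\{i\}}\Gamma_i(S\cup\{i\})\prod_{j\in S}p_j\prod_{j\notin S\cup\{i\}}q_j .
\]
There are $O(N^2)$ terms with $|S|\le2$. For each $a\ge3$, the terms with $|S|=a$ sum to $1/(a+1)$ times the coefficient of $z^a$ in $\prod_{j\ne i}(q_j+p_jz)$. So $H_{i,k}(t)$ can be computed in polynomial time.

Given $\zeta>0$, compute $\rho>0$ such that every $F_j$ varies by at most $\zeta$ on intervals of length $\rho$. The bids $s_j^t(v)$ and $s_j^{t'}(v)$ differ only if $v$ lies between $t_{j,\ell}$ and $t'_{j,\ell}$ for some $\ell$. By a union bound,
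\begin{equation}\label{eq:cont}
\|t-t'\|_\infty\le\rho\quad\Longrightarrow\quad|H_{i,k}(t)-H_{i,k}(t')|\le Nm\zeta .
\end{equation}

\medskip\noindent\textbf{Perturbed best responses.}
Let $\gamma=\eps/(4m)$. Fix $i$ and $t$, and for $0\le k\le m$ put
\[
G_k=H_{i,k}(t)+k\gamma\in[0,2]\qquad\text{and}\qquad L_k(v)=(v-b_k)\,G_k .
\]
For $j<\ell$ we have $G_\ell-G_j\ge\gamma$, and $L_\ell(v)>L_j(v)$ holds exactly when $v$ exceeds
\[
\theta_{j,\ell}=b_\ell+\frac{(b_\ell-b_j)\,G_j}{G_\ell-G_j}.
\]
For $k\in[m]$ define
\[
\Phi_{i,k}(t)=\min\Big\{1,\ \min_{\ell\ge k}\,\max_{j<k}\,\theta_{j,\ell}\Big\}\in[b_k,1].
\]
For $v\in[0,1]$, let $k^*(v)$ be the smallest index $k$ that maximizes $L_k(v)$. Then $k^*(v)\ge k$ if and only if some $\ell\ge k$ has $L_\ell(v)>L_j(v)$ for all $j<k$, which is the case if and only if $v>\Phi_{i,k}(t)$. Hence $s_i^{\Phi(t)}(v)=b_{k^*(v)}$. This strategy does not overbid, because $\Phi_{i,k}(t)\ge b_k$.

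If each $H_{i,k}$ changes by at most $h$, then each $\theta_{j,\ell}$, and so each $\Phi_{i,k}$, changes by at most $h/\gamma+4h/\gamma^2$. Together with \eqref{eq:cont} and the algorithm for $H_{i,k}$, this shows that $\Phi$ is efficient.

\medskip\noindent\textbf{The equilibrium.}
Take $\zeta=\eps/(4Nm)$ and the corresponding $\rho$. By Theorem~\ref{thm:brouwer}, finding $t$ with $\|\Phi(t)-t\|_\infty\le\rho$ is in PPAD. Given such a $t$, output $s=s^{\Phi(t)}$. By \eqref{eq:cont}, the utilities under $s$ satisfy
\[
u_i(v;b_k)=(v-b_k)\,H_{i,k}(\Phi(t))=L_k(v)\pm(m\gamma+Nm\zeta)=L_k(v)\pm\eps/2 .
\]
Since $s_i(v)=b_{k^*(v)}$ and $k^*(v)$ maximizes $L_k(v)$, the regret of $s_i(v)$ is at most $\eps$ at every value $v$. In particular, $s$ is an $\eps$-approximate BNE.
\end{proof}

\end{document}
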